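\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\nt}[2]{\|#1\|_{(#2)}}
\newcommand{\poly}{\operatorname{poly}}

\title{Interval Trees with Linear Leaves:\\ Exact Splits in Near-Linear Time on Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding the best split of a regression tree requires fitting a leaf on both sides of every threshold.
For least squares with linear leaves, rank-one updates do this in near-linear time.
For the hinge losses used with interval outputs, and for the absolute and quantile losses, near-linear exact algorithms have been limited to constant leaves.
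We give an algorithm that computes the exact optimal $d$-parameter leaf at all $n$ thresholds.
If the interval limits have a bounded density and the expected loss is strongly convex, then it costs as much as $\poly(d,\log n)$ fits of a single leaf.
Apart from being bounded, the features are arbitrary: they may be collinear and adversarially ordered, and no linear model needs to be correct.
For every fixed $d$, we also obtain near-linear time on Gaussian perturbations of arbitrary data, without a curvature assumption.
A reduction from the Hitting Set problem shows an obstacle to removing that assumption when $d$ is large.
\end{abstract}

\section{Introduction}

In \emph{interval regression}, each training output is a range of acceptable values, and a prediction is penalized by its distance to that range.
Such outputs come from censored measurements.
When the range is a single point, the usual penalties reduce to the absolute and squared errors.

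\citet{mmit} introduced maximum margin interval trees (MMIT) for this problem.
Their algorithm inserts the examples in the order of a feature and keeps a pointer to the best constant prediction.
For the linear hinge loss, the pointer crosses at most one breakpoint per inserted limit, so all thresholds are evaluated in $O(n\log n)$ time.
Their future work includes three problems: allowing non-constant leaves, bounding the number of pointer moves under a regularity assumption on the data, and handling un-censored outputs.

Non-constant leaves are a long-standing computational difficulty for trees.
Outside of least squares, a linear leaf has no small sufficient statistic, and refitting it at every threshold takes quadratic time.
The same difficulty arises in quantile regression trees and in the search for a changepoint in a robust regression.
In this work, we show that noise in the outputs is enough to remove it, with no approximation.

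\subsection{Contributions and organization}

Section~\ref{sec:problem} defines the problem and the noise assumptions.
Section~\ref{sec:algorithm} gives an algorithm that returns the exact optimal leaf for every prefix of the examples, on every input.
Section~\ref{sec:results} contains our main result, Theorem~\ref{thm:main}: on noisy outputs, this algorithm costs $\poly(d,\log n)$ fits instead of $n$, whatever the features and their order.
For fixed $d$ and fixed noise levels, the best split is found in $O(n\log^4 n)$ time.
The theorem covers both hinge losses and un-censored outputs, and it bounds the total number of breakpoints crossed, so it addresses the three problems above together.
The same section treats Gaussian perturbations of arbitrary data (Theorem~\ref{thm:gauss}) and gives the reduction from Hitting Set.
Section~\ref{sec:discussion} states the limits of these results.

\section{Related work}

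Exact split search with linear leaves is well developed for least squares \citep{lefakis,pilot,claritree}.
For other losses, tree learners commonly use residual or score tests to limit the number of refits \citep{chaudhuri,mob}.
In changepoint detection, \citet{reliever} replace most fits by proxy fits on nearby segments.
\citet{continual} minimize all prefix sums of smooth, strongly convex functions, but only approximately.
Incremental support vector solvers are exact, but they scan the examples at each update \citep{cauwenberghs}.
For the absolute error in the plane, \citet{aronov} use range searching to find the best continuous two-piece fit in $\tilde O(n^{4/3})$ time.
We know of no earlier exact near-linear split search for hinge or quantile losses with $d\ge2$, under any noise assumption.

Our algorithm builds on three ideas.
The first is the preprocessing of \citet{portnoy}, which merges the examples whose residual signs can be predicted.
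\citet{cfm} reuse it across quantile levels and bootstrap samples.
Each use checks all the examples, so applying it at every threshold is still quadratic.
The second is to shrink a problem while dividing a sequence of updates, as \citet{eppstein} does for spanning trees.
The third is the online $\ell_1$ Lewis weights of \citet{woodruff}, which were designed for sampling; Lemma~\ref{lem:lewis} is a rounded version of their construction.
Here these weights certify that merged examples need not be checked again.
They also give a stability bound for exact fits that needs no eigenvalue or leverage condition on the features.

\section{Problem}\label{sec:problem}

\subsection{Interval outputs and linear leaves}

Example $i$ has regressors $x_i\in\R^d$ and limits $-\infty\le\underline{y}_i\le\overline{y}_i\le\infty$.
A leaf with coefficients $\beta$ predicts $x_i\cdot\beta$, and an intercept is a constant regressor.
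We assume that regressors and coefficients are bounded, and rescale them so that
\[
\|x_i\|_1\le1,\qquad \beta\in K:=[-1,1]^d .
\]
All predictions then lie in $[-1,1]$. We also assume $n\ge\max(d,2)$.

With margin $\epsilon\ge0$, the loss of a prediction $z$ is
\begin{equation}\label{eq:hinge}
c_i(z)=\ell\big[(\underline{y}_i+\epsilon-z)_+\big]+\ell\big[(z-\overline{y}_i+\epsilon)_+\big],
\end{equation}
where $\ell(u)=u$ for the linear hinge and $\ell(u)=u^2$ for the squared hinge.
We call $\underline{y}_i+\epsilon$ and $\overline{y}_i-\epsilon$ the \emph{effective limits}.

More generally, a \emph{loss} is any convex, $1$-Lipschitz, piecewise quadratic function on $[-1,1]$ with $O(1)$ pieces.
Its \emph{breakpoints} are the points of $(-1,1)$ where the piece changes.
This class contains the linear hinge and the pinball loss of quantile regression.
After division by a constant, it contains the Huber loss, and the squared hinge when the finite limits are bounded.

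\subsection{Split search}

Sort the examples by a splitting variable, which may be one of the regressors, and let
\[
P_t(\beta):=\sum_{i\le t}c_i(x_i\cdot\beta).
\]
The best split minimizes $\min_K P_t+\min_K(P_n-P_t)$ over the admissible positions $t$.
The \emph{prefix problem} asks for a minimizer $\beta_t\in K$ and the minimum value of $P_t$, for every $t$.
Solving it in the sorted order and in the reverse order gives the best split.

We measure cost in terms of a \emph{solver} that exactly minimizes, over $K$, a convex quadratic plus $m$ terms $c_i(x_i\cdot\beta)$.
Such a call has size $m+1$.
An algorithm uses \emph{work} $O(W)$ if its solver calls have total size $O(W)$ and it performs $O(d^2W)$ other arithmetic operations.
Thus one fit has work $O(n)$, and refitting at every threshold has work of order $n^2$.

For fixed $d$, multidimensional search gives a solver that takes linear time on a real RAM \citep{zemel,megiddotamir}, so work and time are proportional.
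For piecewise linear losses and $L$-bit rational data, the ellipsoid method gives a solver that takes $(m+1)\poly(d,L,\log n)$ time \citep{gls}.

\subsection{Noisy outputs}\label{sec:noise}

For an interval $I\subseteq[-1,1]$ with endpoints $z<z'$, let
\[
\kappa_i(I):=c_i'(z'-)-c_i'(z+)\in[0,2]
\]
be the slope that $c_i$ gains inside $I$. Set $\kappa_i(I)=0$ if $I$ has length zero.

We treat the features, and hence the order, as fixed, and the losses as independent random functions.
This is the case for an i.i.d.\ sample, conditionally on its features.
Our assumptions are that, for every $i$ and every interval $I\subseteq[-1,1]$ of length $|I|\ge1/n$,
\begin{align}
\Pr[\,c_i\text{ has a breakpoint in }I\,]&\le\nu|I|,\tag{U}\label{U}\\
\E\,\kappa_i(I)&\ge\mu|I|,\tag{L}\label{L}
\end{align}
where $\nu\ge1\ge\mu>0$.
Condition~\eqref{U} bounds the density of the limits.
Condition~\eqref{L} holds if the expected loss is $\mu$-strongly convex in the prediction.
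Each example may have its own distribution.

For the linear hinge, $\kappa_i(I)$ counts the effective limits inside $I$.
The two conditions then ask for a density bounded above and below on the prediction range, as is usual in quantile regression.
For instance, take any data set in which every example has a finite limit and all finite effective limits lie in $[-1,1]$.
Shift each interval by independent Cauchy noise of scale $\sigma\le1$.
Then the conditions hold with $\nu=1/\sigma$ and $\mu=\sigma/16$.

For the squared hinge divided by $G$, condition~\eqref{L} holds with $\mu=\min(1,2q/G)$ if every prediction in $[-1,1]$ is penalized with probability at least $q$.

\section{Algorithm}\label{sec:algorithm}

The algorithm relies on the fact that most examples stay on one piece of their loss over a range of nearby thresholds.
Those examples can be replaced by a single quadratic.
We do this for nested ranges, and we certify each replacement with one distance computation.

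\subsection{Definitions}

The pointer bound of MMIT does not extend to linear leaves in the worst case.

\begin{observation}\label{obs:moves}
Even for $d=1$ and the linear hinge, the fits $\beta_1,\dots,\beta_n$ can cross $\Omega(n^2)$ breakpoints in total.
\end{observation}
\begin{proof}
Start with $n/2$ examples that have $x_i=1/n$ and $c_i(z)=|z-y_i|$, where $|y_i|<1/n$.
Their total slope in $\beta$ is at most $1/2$ in absolute value.
Continue with examples that have $x_i=1$ and $c_i(z)=1\pm z$, with signs $+,-,-,+,+,-,-,\dots$.
Every two insertions, the minimizer moves from one end of $K$ to the other and crosses all $n/2$ breakpoints.
\end{proof}

What does extend is a weighted form of that bound.

\begin{lemma}\label{lem:balance}
Let $s<t$, let $\beta$ minimize $P_s$, and let $\beta'$ minimize $P_t$.
Write $v=\beta'-\beta$, and let $I_i$ be the interval between $x_i\cdot\beta$ and $x_i\cdot\beta'$. Then
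\[
\sum_{i\le t}|x_i\cdot v|\,\kappa_i(I_i)\ \le\ \sum_{s<i\le t}|x_i\cdot v|.
\]
\end{lemma}
\begin{proof}
The function $g(\theta)=P_t(\beta+\theta v)$ is convex on $[0,1]$, and the left side equals $g'(1-)-g'(0+)$.
Since $\beta'$ is optimal, $g'(1-)\le0$.
Since $\beta$ minimizes $P_s$, the first $s$ examples contribute a nonnegative amount to $g'(0+)$.
Each later example contributes at least $-|x_i\cdot v|$.
\end{proof}

A \emph{calibration} consists of weights $w_i>0$, integers $\omega_i\ge1$, and norms $\nt{\cdot}{t}$ that can be evaluated in $O(d^2)$ operations, such that
\begin{equation}\label{eq:reach}
|x_i\cdot v|\le w_i\nt{v}{t}\qquad\text{for all }i\le t\text{ and }v\in\R^d.
\end{equation}
Its \emph{clock} is $\tau_t:=\omega_1+\dots+\omega_t$.
The weight $w_i$ bounds how far the prediction for example $i$ can move when the leaf changes.
The increment $\omega_i$ estimates how far inserting that example can move the leaf.

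Our main calibration depends only on the features.
Let $N=2^{\lceil\log_2n\rceil}$ and $H_0=\mathrm{Id}/(4d)$.
For $i=1,\dots,n$, let $w_i$ be the smallest of the numbers $1/N,2/N,4/N,\dots,1$ that is at least $\min\{1,(x_i^\top H_{i-1}^{-1}x_i)^{1/2}\}$, and set
\[
H_i=H_{i-1}+x_ix_i^\top/w_i,\qquad \nt{v}{i}=(v^\top H_iv)^{1/2},\qquad \omega_i=Nw_i .
\]
With rank-one updates of the inverse, each step takes $O(d^2+\log n)$ operations.
We call this the \emph{Lewis calibration}.

\begin{lemma}\label{lem:lewis}
The Lewis calibration satisfies \eqref{eq:reach} and $\sum_iw_i=O(d\log n)$.
If $v$ is a difference of two points of $K$, then
\[
\nt{v}{t}\le1+\sum_{i\le t}|x_i\cdot v|.
\]
\end{lemma}
\begin{proof}
Fix $v$, and write $a=\nt{v}{i-1}$ and $u=|x_i\cdot v|$.
If $w_i<1$, then $u\le w_ia$ by the Cauchy--Schwarz inequality, and so $\nt{v}{i}^2=a^2+u^2/w_i\le a^2+au$.
If $w_i=1$, then $\nt{v}{i}^2=a^2+u^2$.
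In both cases $u\le w_i\nt{v}{i}$ and $\nt{v}{i}\le a+u$.
The norms increase with the index, which gives \eqref{eq:reach}.
The last claim follows because $\nt{v}{0}\le1$.

The weights equal to $1/N$ sum to at most $1$.
For any other weight, $x_i^\top H_{i-1}^{-1}x_i>w_i^2/4$, so
\[
\det H_i/\det H_{i-1}\ge1+w_i/4\ge e^{w_i/5}.
\]
Since $H_n\preceq(1+8dn^2)H_0$, these weights sum to at most $5d\ln(1+8dn^2)$.
\end{proof}

\subsection{Minimizing all prefix costs by freezing examples}

Fix a calibration, and let $J=\lceil\log_2(\tau_n+1)\rceil$.
For $0\le j\le J$, a \emph{block} of level $j$ is a nonempty set of the form $\{t:\lfloor\tau_t/2^j\rfloor=k\}$.
The blocks form a tree under inclusion.
Its root, at level $J$, contains all indices, and the blocks of level $0$ are single indices.
Let $s(B)$ be the first index of block $B$, and let $j(B)$ be its level.

A run of the algorithm uses a parameter $\lambda$, which is a power of two.
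For each block $B$, it stores
\begin{itemize}
\item a minimizer $\beta_B$ of $P_{s(B)}$;
\item a list $L_B\subseteq\{1,\dots,s(B)\}$ of \emph{live} examples;
\item a convex quadratic $Q_B$, which stands for the other examples up to $s(B)$. We call these \emph{frozen}.
\end{itemize}
For $t\in B$, define the reduced cost
\[
P^B_t(\beta):=Q_B(\beta)+\sum_{i\in L_B}c_i(x_i\cdot\beta)+\sum_{s(B)<i\le t}c_i(x_i\cdot\beta).
\]
Define also the region
\[
U_B:=\big\{\beta\in K:\ \nt{\beta-\beta_A}{s(A)}<\lambda2^{j(A)}\text{ for }A=B\text{ and for every ancestor }A\text{ of }B\big\}.
\]
The root is given a dummy parent $A$ with $s(A)=0$, $L_A=\emptyset$, $Q_A=0$ and $U_A=K$.
The dummy does not count as an ancestor in the definition of the regions.

The blocks are processed from the root down. A block $B$ with parent $A$ is handled in three steps.
\begin{enumerate}
\item \textbf{Fit.} If $s(B)=s(A)$, set $\beta_B=\beta_A$ and go to step~3.
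Otherwise, call the solver to obtain a minimizer $\beta_B$ of $P^A_{s(B)}$ over $K$.
\item \textbf{Certify.} If $\beta_B\notin U_A$, abort the run.
Otherwise, record $\beta_B$ and $P^A_{s(B)}(\beta_B)$ as the answer for prefix $s(B)$.
\item \textbf{Freeze.} Start from $Q_B=Q_A$, and consider each $i$ in $L_A\cup\{s(A)+1,\dots,s(B)\}$.
If $c_i$ has a breakpoint within distance $\lambda2^{j(B)}w_i$ of $x_i\cdot\beta_B$, put $i$ in $L_B$.
Otherwise, let $q_i$ be the polynomial piece of $c_i$ at $x_i\cdot\beta_B$, and add $q_i(x_i\cdot\beta)$ to $Q_B$.
\end{enumerate}
The algorithm performs runs with $\lambda=1,2,4,\dots$ until one of them does not abort.
It does not need to know $\nu$ or $\mu$.

\begin{lemma}\label{lem:correct}
On every input, the algorithm terminates and solves the prefix problem exactly.
Moreover, for $t\in B$, the function $P^B_t$ is convex and equals $P_t$ on the closure of $U_B$.
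\end{lemma}
\begin{proof}
Each $q_i$ is a piece of a convex function, so $P_t^B$ is convex.
Suppose that example $i$ was frozen at block $A$, which is $B$ or one of its ancestors.
By \eqref{eq:reach}, every $\beta$ in the closure of $U_B$ satisfies $|x_i\cdot(\beta-\beta_A)|\le\lambda2^{j(A)}w_i$.
Hence $c_i(x_i\cdot\beta)=q_i(x_i\cdot\beta)$, which proves the second claim.

The set $U_A$ is open in $K$.
A point that passes step~2 is therefore a local minimizer of $P_{s(B)}$ on $K$, and by convexity it is a global one.
Every index is the first index of its level-$0$ block, so every prefix is answered.
Finally, no run aborts once $\lambda$ exceeds the diameter of $K$ in all the norms.
\end{proof}

\subsection{Complexity analysis}

The work depends on two deterministic properties of the input, with parameters $\lambda_0,\gamma\ge1$.
\begin{itemize}
\item[(D)] \emph{Slow drift.} If $s<t$, $\beta$ minimizes $P_s$ and $\beta'$ minimizes $P_t$, then $\nt{\beta'-\beta}{s}\le\lambda_0(\tau_t-\tau_s)$.
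\item[(S)] \emph{Sparse breakpoints.} For every $\beta\in K$ and every $\rho\in\{1,2,4,\dots\}$, at most $\gamma\rho$ examples $i$ have a breakpoint within distance $\rho w_i$ of $x_i\cdot\beta$.
\end{itemize}

\begin{proposition}\label{prop:work}
If (D) and (S) hold, the algorithm uses work $O(\gamma\lambda_0\tau_n\log\tau_n)$.
\end{proposition}
\begin{proof}
We first bound the work of one run.
There are at most $\tau_n/2^j+1\le3\tau_n/2^j$ blocks of level $j$.
Consider such a block $B$, with parent $A$.
By (S), $|L_A|\le\gamma\lambda2^{j+1}$.
Since each index advances the clock, $s(B)-s(A)\le2^{j+1}$.
Steps 1 and 3 thus use work $O(\gamma\lambda2^j)$, which sums to $O(\gamma\lambda\tau_n)$ per level.
Step~2 evaluates $O(J)$ norms for each of $O(\tau_n)$ blocks.
The run uses work $O(\gamma\lambda\tau_nJ)$.

It remains to show that a run with $\lambda\ge\lambda_0$ does not abort, because the work of the runs then forms a geometric series.
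Let $B$ have parent $A$, and let $t=s(B)>s(A)$.
The root cannot abort, so assume that $A$ is a real block.
If $A'$ is $A$ or one of its ancestors, then $s(A')<t$ and $\tau_t-\tau_{s(A')}<2^{j(A')}$.
By (D), every minimizer of $P_t$ lies in $U_A$.

Take one such minimizer $\beta$.
By Lemma~\ref{lem:correct}, it is a local, hence global, minimizer of $P^A_t$.
Suppose that the solver returns a minimizer outside $U_A$.
The segment from $\beta$ to that point consists of minimizers of $P^A_t$, and it contains a point of the closure of $U_A$ that is not in $U_A$.
At that point $P_t=P_t^A$, so it is a minimizer of $P_t$ outside $U_A$.
This is a contradiction.
\end{proof}

\section{Results}\label{sec:results}

We use two standard Chernoff bounds.
If $X$ is a sum of independent variables with values in $[0,1]$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\ge2\,\E X+\Lambda]\le e^{-\Lambda},\qquad \Pr[X\le\E X/2]\le e^{-\E X/8}.
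\end{equation}
Let $\mathcal N\subset K$ be a grid of $n^d$ points such that every leaf is within $\ell_\infty$ distance $1/n$ of a grid point.
Rounding a leaf to the grid changes each prediction by at most $1/n$.

\subsection{Noise makes breakpoints sparse and costs curved}

In the next two lemmas, the features and the calibration are fixed, the losses are independent, $\C$ is a fixed set of examples, and $\Lambda\ge1$.

\begin{lemma}\label{lem:sparse}
Suppose that the examples in $\C$ satisfy \eqref{U} and that the others have no breakpoints.
With probability at least $1-n^{d+1}e^{-\Lambda}$, property (S) holds with $\gamma=4\nu(1+\sum_{i\in\C}w_i)+\Lambda$.
\end{lemma}
\begin{proof}
The property is trivial for $\rho>n$.
Fix $\rho\le n$ and $b\in\mathcal N$, and count the examples with a breakpoint within distance $\rho w_i+1/n$ of $x_i\cdot b$.
By \eqref{U}, this count has mean at most $2\nu(1+\rho\sum_{i\in\C}w_i)$.
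By \eqref{eq:chernoff}, it exceeds $\gamma\rho$ with probability at most $e^{-\Lambda}$.
It bounds the count in (S) for every leaf that rounds to $b$.
A union bound over $b$ and $\rho$ completes the proof.
\end{proof}

The next lemma is the reason that we need no condition on the features.
A Euclidean curvature bound would be spoiled by a few examples of high leverage.
We instead measure a move by the $\ell_1$ change in the predictions, and we cap the contribution of each example.

\begin{lemma}\label{lem:curved}
Suppose that the examples in $\C$ satisfy \eqref{L}.
With probability at least $1-n^{2d+1}e^{-\Lambda}$, the following holds for all $t$ and all $\beta,\beta'\in K$.
Define $v$ and $I_i$ as in Lemma~\ref{lem:balance}, let $\C_t=\C\cap\{1,\dots,t\}$, and let $R=\sum_{i\in\C_t}|x_i\cdot v|$.
If $R\ge64\Lambda/\mu$, then
\[
\sum_{i\le t}|x_i\cdot v|\,\kappa_i(I_i)\ \ge\ \frac{\mu R^2}{32\,|\C_t|}.
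\]
\end{lemma}
\begin{proof}
Fix $t$ and $b,b'\in\mathcal N$, and write $k=|\C_t|$.
Let $\tilde I_i$ be the interval between $x_i\cdot b$ and $x_i\cdot b'$, with length $1/n$ removed from each end; it may be empty.
Let $\tilde R=\sum_{i\in\C_t}|\tilde I_i|$, and suppose that $\tilde R\ge32\Lambda/\mu$.

Call $i\in\C_t$ \emph{long} if $|\tilde I_i|\ge\tilde R/(2k)$.
The long intervals have total length at least $\tilde R/2$, and each has length at least $1/n$.
By \eqref{L}, the sum $X=\sum_{i\text{ long}}\kappa_i(\tilde I_i)/2$ has mean at least $\mu\tilde R/4\ge8\Lambda$.
By \eqref{eq:chernoff}, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:long}
\sum_{i\text{ long}}\kappa_i(\tilde I_i)\ge\mu\tilde R/4 .
\end{equation}
Take a union bound over $t$, $b$ and $b'$.

Now let $\beta$ and $\beta'$ round to $b$ and $b'$.
Then $\tilde I_i\subseteq I_i$ and $|\tilde I_i|\ge|x_i\cdot v|-4/n$.
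If $R\ge64\Lambda/\mu$, then $\tilde R\ge R-4\ge R/2\ge32\Lambda/\mu$, so \eqref{eq:long} applies.
Keeping only the long examples gives
\[
\sum_{i\le t}|x_i\cdot v|\,\kappa_i(I_i)\ \ge\ \frac{\tilde R}{2k}\cdot\frac{\mu\tilde R}{4}\ \ge\ \frac{\mu R^2}{32k}.\qedhere
\]
\end{proof}

\subsection{Noisy outputs give near-linear work for arbitrary features}

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_n$ be any vectors with $\|x_i\|_1\le1$, in any order.
Let the losses be independent and satisfy \eqref{U} and \eqref{L}.
Let $\delta\in(0,1)$ and $\Lambda=(2d+1)\ln n+\ln(2/\delta)$.
With the Lewis calibration, the algorithm always solves the prefix problem exactly.
With probability at least $1-\delta$, it uses work
\[
O\!\left(\frac{\nu}{\mu}\,d\,\Lambda^2\,n\log^2n\right).
\]
On the same event, the total number of breakpoints crossed between consecutive fits $\beta_t$ and $\beta_{t+1}$ obeys the same bound.
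\end{theorem}
\begin{proof}
Exactness is Lemma~\ref{lem:correct}.
Apply Lemmas~\ref{lem:sparse} and~\ref{lem:curved} with $\C=\{1,\dots,n\}$.
Both conclusions hold with probability at least $1-\delta$.
By Lemma~\ref{lem:lewis}, we have $\tau_n=O(nd\log n)$, and (S) holds with $\gamma=O(\nu\Lambda)$.

We claim that (D) holds with $\lambda_0=128\Lambda/\mu$.
Take $s<t$ and the minimizers $\beta,\beta'$ in (D).
Let $v=\beta'-\beta$ and $R=\sum_{i\le t}|x_i\cdot v|$.
By Lemma~\ref{lem:lewis}, $\nt{v}{s}\le\nt{v}{t}\le R+1$.
If $R<64\Lambda/\mu$, the claim follows because $\tau_t-\tau_s\ge1$.
Otherwise $\nt{v}{t}\le2R$, and Lemma~\ref{lem:curved}, Lemma~\ref{lem:balance} and \eqref{eq:reach} give
\[
\frac{\mu R^2}{32n}\ \le\ \sum_{s<i\le t}|x_i\cdot v|\ \le\ 2R\sum_{s<i\le t}w_i\ =\ \frac{2R\,(\tau_t-\tau_s)}{N}.
\]
Since $N\ge n$, we get $R\le64(\tau_t-\tau_s)/\mu$, which proves the claim.
Proposition~\ref{prop:work} now gives the work bound.

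By (D) and \eqref{eq:reach}, the prediction for an example $i\le t$ moves by at most $\lambda_0\omega_{t+1}w_i$ between $\beta_t$ and $\beta_{t+1}$.
By (S), at most $2\gamma\lambda_0\omega_{t+1}$ of these examples cross a breakpoint.
Summing over $t$ gives $O(\gamma\lambda_0\tau_n)$ crossings.
\end{proof}

In particular, take the Cauchy perturbation of Section~\ref{sec:noise}.
The exact best split under the linear hinge then requires work $n\poly(d,\log n)/\sigma^2$ with high probability.

The examples that reach a node of a tree depend on the outputs, through the earlier splits.
Because the bound is only polylogarithmic in $1/\delta$, this causes no difficulty.

\begin{corollary}\label{cor:tree}
Assume \eqref{U} and \eqref{L}, and let there be $p$ sorted splitting variables.
With probability at least $1-\delta$, the exact greedy tree of depth $D$ with linear leaves is grown with work
\[
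(\nu/\mu)\,p\,n\cdot\poly\big(d,D,\log(np/\delta)\big).
\]
\end{corollary}
\begin{proof}
A node is defined by at most $D$ threshold rules, so its examples form one of at most $(2np+1)^D$ sets determined by the features.
Apply Theorem~\ref{thm:main} to each such set, in both directions of each splitting variable, and take a union bound.
A node with fewer than $\max(d,2)$ examples is handled by refitting.
The nodes at one depth contain at most $n$ examples in total.
\end{proof}

Similarly, starting a pass at each example gives the optimal leaf on every contiguous range with work $(\nu/\mu)\,n^2\poly(d,\log(n/\delta))$.
These are the costs needed for an optimal multiway split by dynamic programming.
Refitting each range would take cubic work.

\subsection{Gaussian perturbations need no curvature assumption in fixed dimension}

Under Gaussian noise of small scale $\sigma$, the constant $\mu$ can be exponentially small in $1/\sigma^2$.
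We now obtain a bound that is polynomial in $1/\sigma$, in the smoothed model of \citet{spielman}.
Let $T=\sqrt{2\ln(8nd/\delta)}$.
Start from any data set whose finite effective limits lie in $[-1,1]$.
Shift the interval of each example $i$ by an independent $\xi_i\sim N(0,\sigma^2)$.

\begin{theorem}\label{thm:gauss}
Fix $d$, and consider either of the following settings.
\begin{itemize}
\item[(a)] The loss is the squared hinge and $\sigma\le1$. The regressors, with $\|x_i\|_1\le1$, and their order are arbitrary.
\item[(b)] The loss is the linear hinge and $\sigma\le1/(4dT)$. The first regressor is the intercept $1/2$.
The other regressors have $\ell_1$ norm at most $1/4$, and each is then perturbed by independent $N(0,\sigma^2)$ noise.
The order is either fixed in advance or given by one of the perturbed regressors.
\end{itemize}
An algorithm that is given $\sigma$ and $\delta$ always solves the prefix problem exactly.
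With probability at least $1-\delta$, it uses work
\[
O\big(n\,\sigma^{-(d+2)}\log^{O(d)}(n/(\sigma\delta))\big).
\]
\end{theorem}

Call an example \emph{typical} if all its noise variables are at most $\sigma T$ in absolute value.
With probability at least $1-\delta/4$, all examples are typical, and then $\|x_i\|_1\le1$ for all $i$.
If some $\|x_i\|_1$ exceeds $1$, the algorithm simply refits every prefix.

Let $r=1/\lceil8T/\sigma\rceil$, and divide $K$ into $r^{-d}$ cubes $b+rK$.
We solve the prefix problem in each cube and keep the best answer for each $t$.
Within a cube, we write the prediction as $x_i\cdot b+rz$ with $z\in[-1,1]$.
This gives an instance on $K$ with the same regressors.
Call an example \emph{near} the cube if one of its effective limits is within $2r$ of $x_i\cdot b$.
The other examples have no breakpoints in the new instance.

Throughout this subsection, $\Lambda=C\,(d\ln(nT/\sigma)+\ln(1/\delta))$, where the constant $C$ is large enough for the union bounds over cubes and nets.
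Setting (b) requires one more lemma, which says that the near examples have well-spread regressors.

\begin{lemma}\label{lem:spread}
In setting (b), let $\eta=\sigma/(1600T)$.
With probability at least $1-\delta/4$, either some example is not typical or the following holds.
For every cube, every prefix and every $v$, if the prefix contains $k$ near examples, then at least $k/2-4\Lambda$ of them satisfy $|x_i\cdot v|\ge\eta\|v\|_\infty$.
\end{lemma}
\begin{proof}
Suppose that the prefixes are the sets $\{i:x_{ij}\le\theta\}$ for a perturbed regressor $j$.
The reverse order is symmetric.
For a fixed order, the same argument applies to each of the $n$ prefixes directly.

Fix a cube $b+rK$, a threshold $\theta$, and a vector $v$ with $\|v\|_\infty=1$.
Let $A_i$ be the event that example $i$ is near and $x_{ij}\le\theta$.
Let $Z_i$ be the event that $A_i$ holds, the example is typical, and $|x_i\cdot v|\le2\eta$.
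We claim that
\begin{equation}\label{eq:translate}
\Pr[Z_i]\le(e/24)\Pr[A_i].
\end{equation}
If $|v_l|\le1/4$ for all $l\ge2$, then $|v_1|=1$, so a typical example has $|x_i\cdot v|\ge3/8$ and $Z_i$ is empty.
Otherwise, choose $l\ge2$ with $|v_l|>1/4$, and consider the translation
\[
(x_{il},\xi_i)\mapsto(x_{il}-h,\ \xi_i-hb_l),\qquad h\ge0.
\]
It preserves nearness, and it maps $A_i$ into itself.
The $24$ translates of $Z_i$ with $h=0,17\eta,\dots,391\eta$ are disjoint, because their values of $x_i\cdot v$ lie in disjoint intervals.
Since $h\le\sigma/(4T)$, the translation lowers the Gaussian density at a typical point by a factor of at most $e$.
This proves \eqref{eq:translate}.

Let $m(\theta)=\sum_i\Pr[A_i]$, which is continuous and nondecreasing in $\theta$.
Choose at most $n+1$ thresholds, including $\pm\infty$, such that $m$ grows by at most $1$ between consecutive ones.
Let $v$ range over an $\eta$-net of the $\ell_\infty$ unit sphere.
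By \eqref{eq:chernoff} and a union bound, with probability at least $1-\delta/4$, for all cubes, net points and chosen thresholds,
\[
\textstyle\sum_i\mathbf 1[Z_i]\le(e/12)\,m(\theta)+\Lambda,\qquad \sum_i\mathbf 1[A_i]\ge m(\theta)/2-4\Lambda .
\]
Now take an arbitrary threshold, with $k$ near examples below it.
Apply the first bound at the next chosen threshold and the second bound at the previous one.
The number of events $Z_i$ that occur is at most
\[
(e/12)(2k+8\Lambda+1)+\Lambda\le k/2+4\Lambda .
\]
Passing from the net to an arbitrary unit vector changes each $|x_i\cdot v|$ by at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Fix a cube.
Condition on all regressors, on which examples are near, and on the shifts of the examples that are not near.
The shifts of the near examples remain independent.

\emph{The law of a near example.}
Its shift is conditioned to lie in a union of at most two intervals of length $4r$, one for each finite limit.
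Let $I$ be the one whose center is closer to $0$.
If the example is typical, then $I$ meets $[-\sigma T,\sigma T]$.
We may therefore assume that this holds for all near examples, and that the other examples are typical.
These two properties are determined by the information on which we conditioned.

Let $M$ be the maximum of the Gaussian density on $I$.
Since $r\le\sigma/(8T)$, the density is at least $M/e$ throughout $I$.
It is at most $M$ on the other interval.
Hence the union has probability between $4rM/e$ and $8rM$.
In the coordinate $z$, it follows that each effective limit has conditional density at most $e/4$ on $[-2,2]$, and that one of them has density at least $1/(8e)$ throughout $[-2,2]$.
In particular, \eqref{U} holds with $\nu=2$.

\emph{Setting (a).}
The finite effective limits of a near example are at most $13/4$ in absolute value, and those of the other examples are at most $1+T$.
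So every loss has slope at most $G=9T$ on $[-1,1]$.
After division by $rG$, each loss is $1$-Lipschitz in $z$, and its second derivative is at least $2r/G$ wherever it is positive.

A near example has a positive loss at any given $z\in[-1,1]$ with probability at least $1/(8e)$.
An example that is not near has either a positive loss for all $z$ or a zero loss for all $z$.
We discard those of the last kind, since they change no prefix cost.
The remaining examples satisfy \eqref{L} with $\mu=r/(4eG)$.
By Theorem~\ref{thm:main}, or by refitting if fewer than $\max(d,2)$ examples remain, the work in this cube is $n\sigma^{-1}\poly(\Lambda)$.

\emph{Setting (b).}
Divide the losses by $r$, and let $\C$ be the set of near examples.
These satisfy \eqref{L} with $\mu=1/(8e)$, while the other losses are affine in $z$.
Let $k_t=1+|\C_t|$, and use the calibration
\[
\nt{v}{t}=k_t\|v\|_\infty,\qquad w_i=1/k_i,\qquad \omega_i=1 .
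\]
It satisfies \eqref{eq:reach}, and $\sum_{i\in\C}w_i=O(\log n)$.
Lemma~\ref{lem:sparse} gives (S) with $\gamma=O(\Lambda)$.

To prove (D), take minimizers of $P_s$ and $P_t$ with difference $v$, and let $R=\sum_{i\in\C_t}|x_i\cdot v|$.
If $k_t<20\Lambda$, then $\nt{v}{t}\le40\Lambda$.
Otherwise, Lemma~\ref{lem:spread} gives $R\ge\eta\nt{v}{t}/4$.
If in addition $R<64\Lambda/\mu$, then $\nt{v}{t}=O(\Lambda/\eta)$.
In the remaining case, Lemmas~\ref{lem:curved} and~\ref{lem:balance} give
\[
\frac{\mu\eta^2\nt{v}{t}^2}{512\,k_t}\ \le\ \frac{\mu R^2}{32\,k_t}\ \le\ (t-s)\|v\|_\infty\ =\ \frac{(t-s)\nt{v}{t}}{k_t}.
\]
Since $\nt{v}{s}\le\nt{v}{t}$, property (D) holds with $\lambda_0=O(\Lambda/\eta^2)$.
By Proposition~\ref{prop:work}, the work in this cube is $n\sigma^{-2}\poly(\Lambda)$.

In both settings, our choice of $\Lambda$ makes the conditional failure probabilities sum to at most $\delta/2$ over the cubes.
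Multiplying the work by the number $r^{-d}$ of cubes gives the bound.
\end{proof}

\subsection{A bounded density alone does not rule out hard instances}

The \emph{Hitting Set} problem gives two lists of $m$ subsets of a $D$-element set.
It asks whether some set of the first list intersects every set of the second.
\citet{avw} conjectured that it has no truly subquadratic algorithm, even for logarithmic $D$.

\begin{proposition}\label{prop:hs}
In $O(mD)$ time, a Hitting Set instance can be turned into a split search with the linear hinge, $n=3m$ and $d=2D$.
The cost of the best split determines the answer, even after each finite limit is moved arbitrarily by at most $1/(4d)$.
\end{proposition}
\begin{proof}
Add $D$ new elements, and use them to pad each set $u$ of the first list to size exactly $D$.
Write $\bar u$ for its complement, which also has size $D$.
For a set $S$, let $x_S$ be its indicator vector divided by $d$.
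Put $\zeta=(\beta+\mathbf 1)/2\in[0,1]^d$ and $\zeta(S)=\sum_{l\in S}\zeta_l$, so that $x_S\cdot\beta=(2\zeta(S)-|S|)/d$.
The margin is $0$.

First, for each set $S$ of the second list, create an example with regressors $x_S$ and interval $((1-|S|)/d,\infty)$.
After the perturbation, its loss is $(2/d)(\theta_S-\zeta(S))_+$ for some $\theta_S\in[3/8,5/8]$.

Then, for each $u$ in the first list, create two consecutive examples with regressors $x_{\bar u}$ and intervals $(-\infty,-3/4)$ and $(3/4,\infty)$.
Their predictions lie in $[-1/2,1/2]$.
Their losses are therefore $x_{\bar u}\cdot\beta$ and $-x_{\bar u}\cdot\beta$, plus constants.
Let $C_0$ be the sum of all these constants.

A pair that lies within one leaf contributes only its constants.
Hence a split that separates no pair costs at least $C_0$.
The split that separates the pair of $u$ costs
\[
C_0-1+\frac2d\,\min_{\zeta\in[0,1]^d}\Big[\zeta(\bar u)+\sum_S(\theta_S-\zeta(S))_+\Big].
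\]
If $u$ intersects every $S$, the indicator of $u$ makes the bracket zero.
Otherwise, some $S$ is contained in $\bar u$, and the bracket is at least $3/8$.
The answer is thus positive exactly when the best split costs $C_0-1$.
\end{proof}

With uniform perturbations, these instances satisfy \eqref{U} with $\nu=2d$.
So for any constant $c\in(0,1)$, a running time of $n^{2-c}\poly(d,\nu)$ under \eqref{U} alone would refute the randomized form of the conjecture.
Other conjectures of this type have recently been refuted \citep{alman}, so we regard the proposition as an obstacle and not as a lower bound.

\section{Discussion and conclusions}\label{sec:discussion}

We showed that exact split search with linear leaves need not cost one fit per threshold.
For convex piecewise quadratic losses and noisy outputs, a number of fits that is polynomial in $d$ and $\log n$ is enough, for any bounded features in any order.
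The proof replaces the one-move property of MMIT by a weighted inequality, and it amortizes that inequality with online Lewis weights.
Since the algorithm certifies its answers, a failure of the assumptions affects only its running time.

These are not worst-case running times, and Observation~\ref{obs:moves} shows that no algorithm that visits each crossed breakpoint can have a subquadratic one.
The coefficients must be bounded, and in Theorem~\ref{thm:main} the curvature must hold over the whole prediction range.
We have not optimized the logarithmic factors or implemented the algorithm.

Two questions remain open.
The first is whether the dependence on $d$ in Theorem~\ref{thm:gauss} can be made polynomial when all variables, including the splitting variable, are perturbed.
Proposition~\ref{prop:hs} does not apply there, because it relies on exact cancellation between regressors.
The second is whether leaves with one slope and an intercept admit a near-linear exact split search on every input.

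\begin{thebibliography}{99}
\small

\bibitem[Abboud et~al.(2016)]{avw}
A.~Abboud, V.~Vassilevska Williams, and J.~Wang.
Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. \emph{SODA}, 2016.

\bibitem[Alman and Vassilevska Williams(2026)]{alman}
J.~Alman and V.~Vassilevska Williams.
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

\bibitem[Aronov et~al.(2006)]{aronov}
B.~Aronov, T.~Asano, N.~Katoh, K.~Mehlhorn, and T.~Tokuyama.
Polyline fitting of planar points under min-sum criteria. \emph{International Journal of Computational Geometry and Applications}, 16, 2006.

\bibitem[Cauwenberghs and Poggio(2000)]{cauwenberghs}
G.~Cauwenberghs and T.~Poggio.
Incremental and decremental support vector machine learning. \emph{NIPS}, 2000.

\bibitem[Chaudhuri and Loh(2002)]{chaudhuri}
P.~Chaudhuri and W.-Y. Loh.
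Nonparametric estimation of conditional quantiles using quantile regression trees. \emph{Bernoulli}, 8, 2002.

\bibitem[Chernozhukov et~al.(2022)]{cfm}
V.~Chernozhukov, I.~Fern\'andez-Val, and B.~Melly.
Fast algorithms for the quantile regression process. \emph{Empirical Economics}, 62, 2022.

\bibitem[Drouin et~al.(2017)]{mmit}
A.~Drouin, T.~D. Hocking, and F.~Laviolette.
Maximum margin interval trees. \emph{NIPS}, 2017.

\bibitem[Eppstein(1994)]{eppstein}
D.~Eppstein.
Offline algorithms for dynamic minimum spanning tree problems. \emph{Journal of Algorithms}, 17, 1994.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Lefakis et~al.(2019)]{lefakis}
L.~Lefakis, O.~Zadorozhnyi, and G.~Blanchard.
Efficient regularized piecewise-linear regression trees. arXiv:1907.00275, 2019.

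\bibitem[Mavrothalassitis et~al.(2024)]{continual}
I.~Mavrothalassitis, S.~Skoulakis, L.~T. Dadi, and V.~Cevher.
Efficient continual finite-sum minimization. \emph{ICLR}, 2024.

\bibitem[Megiddo and Tamir(1993)]{megiddotamir}
N.~Megiddo and A.~Tamir.
Linear time algorithms for some separable quadratic programming problems. \emph{Operations Research Letters}, 13, 1993.

\bibitem[Portnoy and Koenker(1997)]{portnoy}
S.~Portnoy and R.~Koenker.
The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. \emph{Statistical Science}, 12, 1997.

\bibitem[Qian et~al.(2023)]{reliever}
C.~Qian, G.~Wang, and C.~Zou.
Reliever: relieving the burden of costly model fits for changepoint detection. arXiv:2307.01150, 2023.

\bibitem[Raymaekers et~al.(2023)]{pilot}
J.~Raymaekers, P.~J. Rousseeuw, T.~Verdonck, and R.~Yao.
Fast linear model trees by PILOT. arXiv:2302.03931, 2023.

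\bibitem[Spielman and Teng(2004)]{spielman}
D.~A. Spielman and S.-H. Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51, 2004.

\bibitem[Wang et~al.(2026)]{claritree}
Y.~Wang, H.~McTavish, V.~Babbar, M.~Seltzer, and C.~Rudin.
CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840, 2026.

\bibitem[Woodruff and Yasuda(2023)]{woodruff}
D.~P. Woodruff and T.~Yasuda.
Online Lewis weight sampling. \emph{SODA}, 2023.

\bibitem[Zeileis et~al.(2008)]{mob}
A.~Zeileis, T.~Hothorn, and K.~Hornik.
Model-based recursive partitioning. \emph{Journal of Computational and Graphical Statistics}, 17, 2008.

\bibitem[Zemel(1984)]{zemel}
E.~Zemel.
An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. \emph{Information Processing Letters}, 18, 1984.

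\end{thebibliography}

\end{document}
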